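# Uniform Stability Characterizes Generalization for Fixed-Step Full-Batch Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the stability bound in non-smooth Stochastic Convex Optimization. For every full-batch first-order method with predetermined coefficients, and every sample size $m\ge2$, the worst-case generalization gap equals the uniform stability up to a factor of $70$. The class contains Gradient Descent with any step-size schedule, the heavy-ball and Nesterov methods, proximal methods and regularized ERM, with or without projections. Up to a universal constant, the worst-case excess risk is therefore optimization error plus stability, and the gap can be computed by a semidefinite program. The proof turns any two neighboring samples on which a method is unstable into a distribution on which it overfits.

In this equivalence both quantities are worst-case over the choice of subgradients. For non-degenerate methods we also prove the lower bound for every first-order oracle and in polynomial dimension. This needs a condition on the first step, and we show that some such condition is necessary.

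## 1 Introduction

In Stochastic Convex Optimization (SCO), two algorithms with the same training error can have very different test errors. Some empirical risk minimizers need a number of examples proportional to the dimension [11, 18], while other algorithms learn with a dimension-free sample. A basic goal, stated by Livni [16], is to identify which algorithms generalize and what separates them from the rest.

For algorithms that optimize the empirical risk, the main source of dimension-free guarantees is *uniform stability* [7]. If replacing one example never moves the output by more than $\beta$, then the expected generalization gap is at most $\beta$. This argument underlies the bounds for regularized ERM [7, 18] and for gradient methods [4, 13]. It looks wasteful. Stability is measured on the worst two samples, whereas generalization concerns a typical i.i.d. sample. Moreover, one-pass SGD is unstable and still learns, so instability alone does not imply failure, as Amir, Carmon, Koren and Livni [1] point out.

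Accordingly, lower bounds on stability and on generalization have been proved separately. Consider Gradient Descent (GD) with $T$ steps of size $\eta$ on $m$ examples. Bassily, Feldman, Guzmán and Talwar [4] showed that its stability is $\Theta(\min\{\eta\sqrt T+\eta T/m,1\})$. Amir, Koren and Livni [2] realized the first term as overfitting in exponential dimension. Schliserman, Sherman and Koren [17] reduced the dimension to polynomial. Livni [16] reduced it to $O(m+T^{1/3})$ and asked whether the second term is real. Burla and Livni [8] proved a lower bound of order $\min\{\sqrt{\eta T/m^{1.5}},1\}$ for $\eta T>\sqrt m$, which leaves a polynomial gap. For Nesterov's method, Attia and Koren [3] proved exponential instability on a particular pair of samples.

The existing general results answer other questions. The $\Omega(1/\varepsilon^4)$ iteration bound of [1] applies to all full-batch algorithms, but does not determine the error of a given one. Learnability implies that *some* stable learner exists [18]. Stability bounds are also known to be tight for *specially constructed* learners [9, 15].

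We show that the two kinds of lower bound are equivalent. Informally, for **every** full-batch method whose coefficients are fixed in advance (Theorem 1),

$$\text{worst-case generalization gap}=\Theta(\text{uniform stability}),$$

$$\text{worst-case excess risk}=\Theta(\text{optimization error}+\text{uniform stability}).$$

The constants do not depend on the method, the number of steps or the sample size. Within this class, no explanation of generalization can give a better dimension-free worst-case bound than stability does. As one application, two elementary examples of instability determine the excess risk of GD for all $\eta,T,m$ and answer the late-stopping question of [16].

## 2 Background

An *instance* consists of a nonempty closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$, a distribution $D$ on a finite set $\mathcal Z$, and a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. For a sample $S\sim D^m$, write

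$$F(w)=\mathbb E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1m\sum_{z\in S}f(w,z).$$

**First order optimization.** A vector $g$ is an *$\varepsilon$-subgradient* of $\Phi$ at $w$ if $\Phi(w')\ge\Phi(w)+\langle g,w'-w\rangle-\varepsilon$ for all $w'$. For $\varepsilon=0$ we write $g\in\partial\Phi(w)$. A vector $\nu$ is *normal* to $\mathcal W$ at $w$ if $w\in\mathcal W$ and $\langle\nu,w'-w\rangle\le0$ for all $w'\in\mathcal W$. A *first-order oracle* is a map with $\mathcal O_z(w)\in\partial f(w,z)$.

### Fixed-step methods

We use the class studied in performance estimation [10, 19], with projections and proximal steps allowed. A *fixed-step method* $A$ is given by a number of steps $N$, sets $I,J$ with $I\cup J=[N]$, and real coefficients $h_{t,s}$ for $1\le s\le t\le N+1$. We require $h_{t,t}\ge0$ for all $t$, $h_{t,t}>0$ for $t\in J$, and $h_{N+1,N+1}=0$. All of these may depend on $m$.

A *run* of $A$ on an objective $\Phi$ and a domain $\mathcal W$ is a solution of

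$$w_t=-\sum_{s\le t}h_{t,s}(g_s+\nu_s),\qquad t=1,\dots,N+1.\tag{1}$$

Here $g_t\in\partial\Phi(w_t)$ for $t\in I$, $\nu_t$ is normal to $\mathcal W$ at $w_t$ for $t\in J$, and all other $g_t,\nu_t$ are zero. The output is $w_{N+1}$. The method is *proper* if its output always lies in $\mathcal W$.

A step $t\le N$ with $h_{t,t}=0$ is *explicit*: it requests a subgradient at a known point. If $h_{t,t}>0$, then (1) is the optimality condition of a proximal step, a projection, or a proximal step restricted to $\mathcal W$. In that case $w_t$ and $g_t+\nu_t$ exist and are determined by the earlier steps.

For example, projected GD alternates explicit steps and projections. Regularized ERM, which minimizes $F_S+\frac\lambda2\|\cdot\|^2$ over $\mathcal W$, has $I=J=\{1\}$ and $h_{1,1}=h_{2,1}=1/\lambda$. Momentum, weight decay and iterate averaging only change the coefficients.

Let $R=R(A)$ be the supremum of $\|w_t\|$ over all runs on $1$-Lipschitz objectives. It is finite by induction on $t$: we have $\|g_t\|\le1$, and for $t\in J$ the bound $\|w_t\|\le1$ controls $\nu_t$.

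### Learning and stability

The learner runs $A$ on $F_S$ and outputs $w_S$. Define

$$\mathrm{Gen}_m(A)=\sup\mathbb E\,[F(w_S)-F_S(w_S)],\qquad \mathrm{Risk}_m(A)=\sup\mathbb E\,[F(w_S)-\min_{\mathcal W}F].$$

The suprema range over all instances, in all dimensions, and over all ways of choosing a run for each sample. Similarly, $\mathrm{Opt}(A)$ is the supremum of $\Phi(w_{N+1})-\min_{\mathcal W}\Phi$ over all runs on convex $1$-Lipschitz objectives.

A *pair* consists of two runs $x^+_t,x^-_t$, with a common domain, on samples that share $m-1$ examples. Let $G$ be the average of the shared losses and let $f^\pm$ be the remaining ones. The objectives are $\frac{m-1}mG+\frac1mf^\pm$, so for $t\in I$ the subgradients decompose as

$$g_t^\pm=\tfrac{m-1}m\,a_t^\pm+\tfrac1m\,b_t^\pm,\qquad a^\pm_t\in\partial G(x_t^\pm),\quad b_t^\pm\in\partial f^\pm(x_t^\pm).$$

The *separation* of the pair is $\beta=\|x^+_{N+1}-x^-_{N+1}\|$. The *uniform (argument) stability* $\mathrm{Stab}_m(A)$ is the supremum of $\beta$ over all pairs.

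These definitions allow any subgradient of $F_S$, as in [8]. In the stricter model of [1, 16], explicit steps use $g_t=\frac1m\sum_{z\in S}\mathcal O_z(w_t)$ for an oracle fixed before the sample is drawn. We write $\mathrm{Gen}^{\mathcal O}_m$ and $\mathrm{Stab}^{\mathcal O}_m$ for the suprema in that model.

## 3 Main Result

**Theorem 1.** *For every fixed-step method $A$ and every $m\ge2$,*

$$\tfrac1{70}\,\mathrm{Stab}_m(A)\le \mathrm{Gen}_m(A)\le \mathrm{Stab}_m(A).$$

*If $A$ is proper, then also*

$$\max\left\{\mathrm{Opt}(A),\ \tfrac1{70}\mathrm{Stab}_m(A)\right\}\le\mathrm{Risk}_m(A)\le\mathrm{Opt}(A)+\mathrm{Stab}_m(A).$$

The instance in the proof has exponential dimension, and its subgradients are chosen with knowledge of the sample. The next theorem removes both features. It uses three definitions.

- Let $\sigma_t=\sum_{s\in I,\,s\le t}h_{t,s}$, which is the position at step $t$ on the unconstrained objective $x\mapsto-x$. The method is *$K$-regular* if $N$, $R$ and all sums $\sum_s|h_{t,s}|$ are at most $K$, and the numbers $\sigma_t$ for $t\in I$ are at distance at least $1/K$ from each other. If the first step is not explicit, we also require $|\sigma_t|\ge1/K$ for $t\in I$. It is *regular* if this holds for some $K$.
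- The method is an *$(\eta,\kappa)$-momentum method*, with $\eta>0$, if all its steps are explicit and, for $s<t$, we have $h_{t,s}\ge\eta$ and $h_{t,1}\le\kappa\eta$, as well as $1/\kappa\le h_{t,s}/h_{t,s+1}\le\kappa$ when $s+1<t$.
- $A^\tau$ is the method that takes one unprojected gradient step of size $\tau$, and then runs $A$ with the resulting point as its origin.

With constant step size $\eta$, GD, heavy ball and Nesterov's method are $\mathrm{poly}(N,\eta,1/\eta)$-regular. Without projections, Nesterov's method is an $(\eta,4)$-momentum method, and heavy ball with parameter $\gamma\in[0,1)$ is an $(\eta,\frac2{1-\gamma})$-momentum method (Appendix C).

**Theorem 2.** *Let $A$ be $K$-regular, let $m\ge2$, and take a pair with separation $\beta>0$. Assume one of the following.*

*(a) The first step is not explicit, or $a_1^+=a_1^-$ and $b_1^+=b_1^-$.*

*(b) $A$ is an $(\eta,\kappa)$-momentum method, $m\ge4000\kappa^2$, $a_1^+=a_1^-$ and $\beta\ge\eta$.*

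*Then there is an instance of dimension $\mathrm{poly}(m,K,1/\beta)$ on which, with probability at least $0.98$, every run of $A$ satisfies*

$$F(w_S)-F_S(w_S)\ge\beta/100,$$

*and also $F(w_S)-\min_{\mathcal W}F\ge\beta/100$ if $A$ is proper. In particular this holds for any first-order oracle. If all normals in the pair vanish, $\mathcal W$ can be taken to be the unit ball.*

*(c) Without assuming (a) or (b), the same conclusions hold for the runs of $A^\tau$, for every $0<\tau\le1/(2K)$, in dimension $\mathrm{poly}(m,1/\tau,1/\beta)$.*

The equivalence therefore carries over to the stricter oracle model.

**Corollary 3.** *Let $A$ be regular and $m\ge2$. Suppose that its first step is not explicit, or that it is an $(\eta,\kappa)$-momentum method with $N\ge2$ and $m\ge4000\kappa^2$. Then*

$$\tfrac1{100}\,\mathrm{Stab}^{\mathcal O}_m(A)\le\mathrm{Gen}^{\mathcal O}_m(A)\le\mathrm{Stab}^{\mathcal O}_m(A).$$

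*For every regular $A$, all limit points of $\mathrm{Gen}^{\mathcal O}_m(A^\tau)$ as $\tau\to0$ lie between $\frac1{100}\mathrm{Stab}_m(A)$ and $\mathrm{Stab}_m(A)$.*

Stability involves only two trajectories, so generalization becomes computable.

**Corollary 4.** *Up to a factor of $70$, $\mathrm{Gen}_m(A)$ is the square root of the value of an explicit semidefinite program. The program has a matrix variable of order at most $6N$, $O(N)$ scalar variables and $O(N^2)$ constraints.*

Finally, we specialize to projected GD, started at the origin, with output $\frac1T\sum_{t=1}^Tw_t$.

**Corollary 5.** *For all $m,T\ge2$ and $\eta>0$, there is an instance on the unit ball, of dimension $\mathrm{poly}(m,T,\eta,1/\eta)$, on which GD with any first-order oracle satisfies, with probability at least $0.98$,*

$$F(w_S)-\min_{\mathcal W}F\ge\frac1{800}\min\left\{\eta\sqrt T+\frac{\eta T}m,\ 1\right\}.$$

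*Likewise, regularized ERM can have excess risk $\frac1{50}\min\{\frac1{\lambda m},1\}$ in dimension $\mathrm{poly}(m,\lambda,1/\lambda)$.*

Together with the standard optimization lower bound, this matches the upper bound $O(\min\{\eta\sqrt T+\frac{\eta T}m+\frac1{\eta T},1\})$ of [4]. So no choice of hyperparameters with $\eta T/m=\Omega(1)$ has dimension-free sample complexity, which answers the question of [16].

### 3.1 Discussion

**What generalization implies.** Suppose a proper fixed-step method has $\mathrm{Gen}_m(A)\le\varepsilon$. This is a statement about averages over i.i.d. samples, but by Theorem 1 it has consequences for every sample. Corrupting any $j$ examples moves the output by at most $70j\varepsilon$. It also yields tail bounds. For losses with $f(0,z)=0$, the theorem of Feldman and Vondrák [12] bounds the gap by $O\big(\varepsilon\log m\log(m/p)+\sqrt{\log(1/p)/m}\big)$ with probability $1-p$.

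**The first query.** Some condition on the first step is needed in the oracle model. Consider a single projected gradient step of size $m$, that is, $w=\Pi_{\mathcal W}(\sum_io_i)$ with $o_i=-\mathcal O_{z_i}(0)$. Linear losses show that $\mathrm{Stab}^{\mathcal O}_m=2$. Now resample $z_i$, so that $o_i$ becomes $o_i'$ and $w$ becomes $w^{(i)}$. Projections satisfy $\|w-w^{(i)}\|^2\le\langle w-w^{(i)},o_i-o_i'\rangle$, so by exchangeability

$$\sum_i\mathbb E\|w-w^{(i)}\|^2\le2\,\mathbb E\Big\langle w,\sum_i(o_i-\mathbb Eo_i)\Big\rangle\le2\sqrt m .$$

The expected gap is at most $\frac1m\sum_i\mathbb E\|w-w^{(i)}\|$. Hence $\mathrm{Gen}^{\mathcal O}_m\le\sqrt2\,m^{-1/4}$.

**Other algorithms.** Both restrictions on the class matter. One-pass SGD shows that the characterization of excess risk fails for methods that access individual examples. The rule that outputs $\pm e_1$ according to the sign of $F_S(0)$ is full-batch and maximally unstable, yet its expected gap is $O(1/\sqrt m)$.

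**Dimension and smoothness.** The dimension in Theorem 2 is a large polynomial, so the theorem does not subsume the linear-dimension constructions of [8, 16]. Our losses also rely on kinks. This leaves two questions.

**Open Question 6.** *For which methods can the stability bound be attained in dimension $O(m)$?*

**Open Question 7.** *For smooth losses, is the gap of every fixed-step method characterized by some quantity that involves only two runs?*

## 4 Technical Overview

For two vectors $c^\pm$, write $\bar c=\frac12(c^++c^-)$ and $\hat c=\frac12(c^+-c^-)$. A pair consists of a common trajectory $\bar x_t$ and a deviation $\hat x_t$, with $\|\hat x_{N+1}\|=\beta/2$.

A pair has one influential example. A gap of order $\beta$ requires the *average* example in a random sample to be that influential. Giving each example its own orthogonal copy of $\hat x_t$ does not work, because it multiplies the deviations of both iterates and gradients by $\sqrt m$. Instead we keep one copy and let its direction depend on the whole sample. We assign to $S$ a unit vector $\phi_S$, its *signature*, and aim for the trajectory

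$$X_t^S=(\bar x_t,\ \hat x_t\phi_S^\top).\tag{2}$$

Equation (1) is linear, so this trajectory satisfies it. The task is to find one convex loss that produces the required subgradients for all $S$ at once.

### The shared examples

These are handled by

$$\tilde G(u,U)=\max_{\|\phi\|\le1}\tfrac12\big[G(u+U\phi)+G(u-U\phi)\big].$$

At the point (2), the bracket is an even convex function of $\langle\phi,\phi_S\rangle$. It is therefore maximized at $\phi=\phi_S$, where it reproduces the two original runs.

### The replaced example

The same argument fails for $f^\pm$, since the analogous function is not even. We use $\frac1{2m}[f^+(u+Uv)+f^-(u-Uv)]$, where $v$ is a fixed vector with $\langle v,\phi_S\rangle=1$ for all $S$. This term has the right values, but its subgradient points along $v$ rather than $\phi_S$.

The $m$ examples must together supply the missing direction $\phi_S-v$. Example $z$ will penalize leaving the span of $\{\phi_{S'}:z\in S'\}$. On this span the penalty has a kink, where it can contribute a bounded vector orthogonal to the span. So we need to write $\phi_S-v$ as a sum of $m$ such vectors, one for each $z\in S$. For overfitting, we also need $\phi_S$ to be far from the span of any $z\notin S$.

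### 4.1 Lifting a pair

Fix $m\ge2$ and $n\ge25m$. Let $D$ be uniform on $\mathcal Z=[n]$, and let $\mathcal S$ be the family of $m$-element subsets of $[n]$. With probability at least $1-m^2/(2n)$ the sample has no repetitions, and we then identify it with a member of $\mathcal S$.

**Lemma 8 (signatures).** *For every $0\le\delta\le1/100$ there are $k\in\mathbb N$ and vectors $v,\phi_S,\xi_S,\theta_{z,S}\in\mathbb R^k$, for $S\in\mathcal S$ and $z\in S$, such that:*

1. *$\|\phi_S\|=1$, $\|v\|\le3$ and $\|\theta_{z,S}\|,\|\xi_S\|\le5$.*
2. *$\phi_S=v+\sum_{z\in S}\theta_{z,S}$.*
3. *$|\langle v,\phi_S\rangle-1|\le\delta$, and $|\langle\theta_{z,S},\phi_{S'}\rangle|\le\delta$ whenever $z\in S\cap S'$.*
4. *$\langle\xi_S,\phi_S\rangle\ge2$. For $S\ne S'$, we have $|\langle\xi_S,\phi_{S'}\rangle|\le\delta$ and $\frac15\le\langle\phi_S,\phi_{S'}\rangle\le\frac45$.*

*If $\delta>0$, one can take $k=O(m\log n/\delta^2)$.*

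The vectors $\theta_{z,S}$ come from a flow on the lattice of subsets of $S$. Flows of this kind appear in quantum query complexity, in Belovs's learning graphs [5] and the connectivity span program of Belovs and Reichardt [6]. The vectors $\xi_S$ play the role of the overfitting directions of [11, 18].

Given a pair in $\mathbb R^{d_0}$, we work with $X=(u,U)\in\mathbb R^{d_0}\times\mathbb R^{d_0\times k}$, using the Frobenius norm on matrices. The loss and domain are

$$\ell(X,z)=\tfrac{m-1}m\,\tilde G(u,U)+\tfrac1{2m}\big[f^+(u+Uv)+f^-(u-Uv)\big]+\pi_z(U),\tag{3}$$

$$\pi_z(U)=\max\Big\{\max_{S\ni z}\|U\theta_{z,S}\|,\ \max_{S\not\ni z}\|U\xi_S\|\Big\},$$

$$\mathcal V=\{X:\ \|X\|\le1,\ \ u+U\phi\in\mathcal W\text{ for all }\|\phi\|\le1\}.$$

Let $\mathcal L$ and $\mathcal L_S$ be the population and empirical risks of $\ell$.

An *$\varepsilon$-plan* for a loss and a domain specifies, for every $S\in\mathcal S$:

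- points $X_t^S$, for $t\le N+1$;
- normals to the domain at $X_t^S$, for $t\in J$;
- $\varepsilon$-subgradients $\Gamma^S_{t,z}$ of the loss of $z$ at $X_t^S$, for $t\in I$ and $z\in S$.

These must satisfy (1) with $g_t=\frac1m\sum_{z\in S}\Gamma^S_{t,z}$. A $0$-plan thus gives a run for each $S$.

**Lemma 9 (lifting).** *The loss (3) is convex and $7$-Lipschitz, and $\ell(0,z)$ does not depend on $z$. The points (2), the normals $(\bar\nu_t,\hat\nu_t\phi_S^\top)$ and the vectors*

$$\Gamma^S_{t,z}=\tfrac{m-1}m(\bar a_t,\hat a_t\phi_S^\top)+\tfrac1m(\bar b_t,\hat b_tv^\top)+(0,\hat b_t\theta_{z,S}^\top)\tag{4}$$

*form a $3\delta R$-plan for $(\ell,\mathcal V)$, with $\|\Gamma^S_{t,z}\|\le7$. Its output $X=X^S_{N+1}$ satisfies*

$$\mathcal L(X)-\mathcal L_S(X)\ge0.7\beta,\qquad\mathcal L(X)-\mathcal L(X^\circ)\ge0.7\beta,\tag{5}$$

*where $X^\circ=(\bar x_{N+1},0)$. If $A$ is proper, then $X^\circ\in\mathcal V$.*

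### 4.2 Working with any oracle

To force the method to follow a plan, we add coordinates that record the sample and the time, and then interpolate. This is the idea of Livni's reduction [16]; related encodings appear in [2, 17]. In our version the added coordinates also absorb the error $\varepsilon$, which is what allows polynomial dimension.

A plan is *blind* if the first step is not explicit, or if $\Gamma^S_{1,z}$ does not depend on $S$. A *tag* is a blind $0$-plan $(y_t^S,q^S_{t,z})$ for a convex $3$-Lipschitz loss $H$, with the unit ball $\mathcal B$ as its domain and with zero normals. Its *margins* are

$$H(y_{t'}^{S'},z)-H(y_t^S,z)-\langle q^S_{t,z},\,y_{t'}^{S'}-y_t^S\rangle,$$

for distinct $(t,S),(t',S')\in I\times\mathcal S$ and $z\in S\cap S'$. If the first step is explicit, the case $t=t'=1$ is excluded.

**Lemma 10.** *Let $\varepsilon>0$. Take a blind $\varepsilon$-plan for a convex $7$-Lipschitz loss $\ell$ and a closed convex domain $\mathcal V$, with $\|\Gamma^S_{t,z}\|\le7$. Take also a tag whose margins are all positive, and exceed $\varepsilon$ whenever $X_t^S\ne X_{t'}^{S'}$.*

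*Then there is a convex $8$-Lipschitz loss $\ell'$ such that*

$$|\ell'((X,y),z)-\ell(X,z)-H(y,z)|\le\varepsilon\quad\text{everywhere.}$$

*Moreover, for each $S\in\mathcal S$, every run on the empirical risk of $\ell'$ with domain $\mathcal V\times\mathcal B$ has iterates $(X_t^S,y_t^S)$. If the normals of the plan vanish, the domain may be replaced by any closed convex superset.*

## 5 Proofs of Theorems 1 and 2

We normalize by the following observation. Suppose $\ell$ is $C$-Lipschitz and $\mathcal V$ lies in the ball of radius $C$. Then $f(w,z)=C^{-2}\ell(Cw,z)$ and $\mathcal V/C$ form an instance. Dividing all vectors by $C$ is a bijection between runs, and risks are divided by $C^2$.

**Proof of Theorem 1.** The upper bounds are standard [7]. If $S^{(i)}$ is $S$ with $z_i$ resampled, then

$$\mathbb E[F(w_S)-F_S(w_S)]=\frac1m\sum_i\mathbb E[f(w_{S^{(i)}},z_i)-f(w_S,z_i)]\le\mathrm{Stab}_m(A).$$

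For a minimizer $w^\star$ of $F$ we have $\mathbb EF_S(w^\star)=F(w^\star)$, so $\mathrm{Risk}_m\le\mathrm{Gen}_m+\mathrm{Opt}$. Point-mass distributions give $\mathrm{Risk}_m\ge\mathrm{Opt}$.

Now take a pair with separation $\beta$. Apply Lemmas 8 and 9 with $\delta=0$, and normalize with $C=7$. For every $S\in\mathcal S$ we obtain a run with gap at least $0.7\beta/49=\beta/70$. If $A$ is proper, the same bound holds for its excess risk.

On samples with repetitions, choose any run. Its gap is at least $-2R$, because $f(0,z)$ does not depend on $z$. Its excess risk is nonnegative if $A$ is proper. Let $n\to\infty$ and take the supremum over pairs. ∎

**Proof of Theorem 2.** By Appendix A we may assume $d_0\le6N$. Take $n=25m^2$, so that $S\in\mathcal S$ with probability at least $0.98$. Note that $K\ge1$ and $\beta\le2K$.

*A quadratic tag.* Put $\mu=1/(8K^3)$ and $\zeta=\sqrt{\beta/(200K^3)}\le1/(10K)$. For $y\in\mathbb R^n$ let

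$$H(y,z)=\mu\max_{\|p\|\le1}\big(\langle p,y\rangle-\tfrac12\|p\|^2\big)-\zeta y(z).$$

This loss is convex and $1$-Lipschitz, and it equals $\frac\mu2\|y\|^2-\zeta y(z)$ on $\mathcal B$. Define numbers $r_t$, for $t\le N+1$, by

$$r_t=\sum_{s\in I,\,s\le t}h_{t,s}(1-\mu r_s).$$

This triangular system is solvable because $h_{t,t}\ge0$. From $\max_t|r_t|\le K+\mu K\max_t|r_t|$ we get $|r_t|\le2K$, and then $|r_t-\sigma_t|\le2\mu K^2=1/(4K)$. Set

$$y_t^S=\frac{\zeta r_t}m\mathbf 1_S\in\mathcal B,\qquad q^S_{t,z}=\mu y_t^S-\zeta e_z .$$

The average of $q_{t,z}^S$ over $z\in S$ is $-\frac\zeta m(1-\mu r_t)\mathbf 1_S$, so (1) holds. If the first step is explicit then $r_1=0$. Hence this is a tag.

Each margin equals $\frac\mu2\|y_t^S-y_{t'}^{S'}\|^2$. If $S=S'$, regularity gives $|r_t-r_{t'}|\ge1/(2K)$. If $S\ne S'$, one of $|r_t|,|r_{t'}|$ is at least $1/(2K)$, and we look at a coordinate that belongs only to the corresponding sample. In both cases the distance is at least $\zeta/(2Km)$, so

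$$\text{every margin is at least }\ \frac{\beta}{12800\,K^8m^2}.\tag{6}$$

At the output, the gap of $H$ has absolute value at most $\zeta^2|r_{N+1}|/m\le\beta/200$.

*Case (a).* Apply Lemmas 8 and 9 with $\delta=\beta/(10^5K^9m^2)$. We obtain an $\varepsilon$-plan with $\varepsilon=3\delta K$, which is smaller than the bound in (6). If the first step is explicit, then $\hat a_1=\hat b_1=0$, so the plan is blind by (4). Lemma 10 now gives a loss on which every run has gap at least

$$0.7\beta-2\varepsilon-\beta/200\ge0.64\beta .$$

If $A$ is proper, comparison with $(X^\circ,y^S_{N+1})\in\mathcal V\times\mathcal B$ gives excess risk at least $0.7\beta-2\varepsilon\ge0.64\beta$. Normalizing with $C=8$ yields $\beta/100$.

The dimension is $d_0(k+1)+n=\mathrm{poly}(m,K,1/\beta)$. If the normals vanish, enlarge the domain to the ball of radius $8$ before normalizing.

*Case (b)* uses a second tag and is proved in Appendix B.

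*Case (c).* Let $K'=2/\tau\ge4K$. We first check that $A^\tau$ is $K'$-regular. Its numbers $\sigma$ are $0$ and $\tau+\sigma_t$, which are at distance at least $\tau$ from each other. After its first step it performs a translated run of $A$ on a domain inside the ball of radius $2$. Rescaling therefore gives $R(A^\tau)\le2K+1$. The other bounds are immediate.

Apply Lemma 9 to the pair for $A$, with $\delta$ and $\varepsilon$ as in case (a) but with $K'$ in place of $K$. Let $\ell_0=\ell(0,z)$, and let $\Gamma_0$ be a subgradient at the origin of the first two terms of (3). Then $\|\Gamma_0\|\le2$ (see Section 5.2). Since $\pi_z\ge0=\pi_z(0)$, we have $\Gamma_0\in\partial\ell(0,z)$ for all $z$. Add one coordinate $s$ and define the $7$-Lipschitz loss

$$\ell^\tau((X,s),z)=\max\{\ell(X,z),\ \ell_0+\langle\Gamma_0,X\rangle+4s\}.$$

It dominates $\ell$ and equals $\ell$ when $s=0$. So the plan remains an $\varepsilon$-plan on $\mathcal V\times\{0\}$.

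At the point $P=\tau(\Gamma_0,4)$, the first entry of the maximum is at most $\ell_0+14\tau$ and the second is at least $\ell_0+16\tau$. Thus $(\Gamma_0,4)$ is a subgradient at $P$ for every $z$, and a step of size $\tau$ leads from $P$ to $0$.

Translate the loss and the domain so that $P$ becomes the origin. This gives a blind $\varepsilon$-plan for $A^\tau$, on a domain inside the ball of radius $4$. We finish as in case (a), using the quadratic tag of $A^\tau$. ∎

### 5.1 Proof of Lemma 8

Start with $\delta=0$. Let $\Sigma=\sum_{j=1}^{m-1}(j(m-j))^{-1/2}$. The function $x\mapsto(x(m-x))^{-1/2}$ is convex on $(0,m)$ and has integral $\pi$, so $\Sigma\le\pi$. Define a probability vector and its tails by

$$p_0=p_m=\frac14,\qquad p_j=\frac1{2\Sigma\sqrt{j(m-j)}}\quad(0<j<m),\qquad P_j=\sum_{i\ge j}p_i .$$

Put $\omega_j=\sqrt{p_j/\binom mj}$. Let $E_j=j\binom mj=(m-j+1)\binom m{j-1}$, which is the number of edges between levels $j-1$ and $j$ of the $m$-dimensional cube.

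Take orthonormal vectors $e_B$ indexed by the sets $B\subseteq[n]$ with $|B|\le m$, and define

$$\phi_S=\sum_{B\subseteq S}\omega_{|B|}e_B,\qquad v=2e_\emptyset,\qquad\xi_S=\tfrac92e_S,$$

$$\theta_{z,S}=\sum_{j=1}^m\frac{P_j}{E_j}\sum_{\substack{B\subseteq S\setminus\{z\}\\|B|=j-1}}\left(\frac{e_{B\cup\{z\}}}{\omega_j}-\frac{e_B}{\omega_{j-1}}\right).$$

*Inner products.* We have $\|\phi_S\|^2=\sum_jp_j=1$, $\langle v,\phi_S\rangle=1$ and $\langle\xi_S,\phi_{S'}\rangle=\frac94\mathbf 1[S=S']$. For $S\ne S'$, the inner product $\langle\phi_S,\phi_{S'}\rangle$ lies between $p_0=\frac14$ and $1-p_m=\frac34$.

If $z\in S'$, then $B\subseteq S'$ exactly when $B\cup\{z\}\subseteq S'$. Every parenthesis in $\theta_{z,S}$ is therefore orthogonal to $\phi_{S'}$.

*The sum.* For $B\subseteq S$ with $|B|=j\ge1$, the coefficient of $e_B$ in $\sum_{z\in S}\theta_{z,S}$ is

$$\frac1{\omega_j}\left(j\frac{P_j}{E_j}-(m-j)\frac{P_{j+1}}{E_{j+1}}\right)=\frac{P_j-P_{j+1}}{\omega_j\binom mj}=\omega_j,$$

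where the subtracted term is absent for $j=m$. The coefficient of $e_\emptyset$ is $-P_1/\omega_0=-\frac32=\omega_0-2$. This proves item 2.

*The norm.* The inner sum in $\theta_{z,S}$ has $\binom{m-1}{j-1}=E_j/m$ terms, and no basis vector occurs twice in $\theta_{z,S}$. Hence

$$\|\theta_{z,S}\|^2=\frac1m\sum_{j=1}^mP_j^2\left(\frac1{jp_j}+\frac1{(m-j+1)p_{j-1}}\right)\le\frac8{m^2}+\sum_{j=1}^{m-1}\frac1{j(m-j)p_j}.$$

The last sum equals $2\Sigma^2$, so $\|\theta_{z,S}\|^2\le2+2\pi^2<4.7^2$.

*Reducing the dimension.* Let $\delta>0$ and $\delta'=\delta/20$. There are at most $1+(m+2)n^m$ vectors. By the Johnson–Lindenstrauss lemma [14], there is a linear map $M$ into dimension $O(m\log n/\delta^2)$ that changes each inner product $\langle p,q\rangle$ between them by at most $\delta'\|p\|\|q\|$. Use $Mv$, $M\xi_S$ and

$$\phi'_S=\frac{M\phi_S}{\|M\phi_S\|},\qquad\theta'_{z,S}=M\theta_{z,S}+\frac{\phi'_S-M\phi_S}m .$$

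Item 2 holds exactly. Since $\|\phi_S'-M\phi_S\|\le\delta'$, the norm bounds in item 1 hold, and each inner product in items 3 and 4 changes by at most $11\delta'\le\delta$. ∎

### 5.2 Proof of Lemma 9

Convexity is clear, and $\pi_z(0)=0$. For any vector $p$,

$$\tfrac12\big(\|u+Up\|+\|u-Up\|\big)\le\sqrt{\|u\|^2+\|Up\|^2}\le\max\{1,\|p\|\}\,\|X\|.$$

The three terms of (3) therefore have Lipschitz constants at most $\frac{m-1}m$, $\frac3m$ and $5$, which sum to at most $7$. The same three numbers bound the norms of the terms of (4), because $\|\bar c\|^2+\|\hat c\|^2\le1$ whenever $\|c^\pm\|\le1$.

By item 2 of Lemma 8, the average of (4) over $z\in S$ is $(\bar g_t,\hat g_t\phi_S^\top)$. Points, gradients and normals are thus images of those of the pair under the same linear map, so (1) holds.

For the remaining checks we use the following identity, valid for all $c^\pm$, $p$ and $X=(u,U)$:

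$$\frac12\sum_\pm\langle c^\pm,\,u\pm Up-x_t^\pm\rangle=\big\langle(\bar c,\hat cp^\top),\,X-X_t^S\big\rangle+\big(\langle p,\phi_S\rangle-1\big)\langle\hat c,\hat x_t\rangle.\tag{7}$$

Indeed, both sides equal $\langle\bar c,u-\bar x_t\rangle+\langle\hat c,Up-\hat x_t\rangle$.

*The domain.* Let $t\in J$. The point $X_t^S$ lies in $\mathcal V$, since $\|X_t^S\|^2=\frac12(\|x_t^+\|^2+\|x_t^-\|^2)\le1$ and $\bar x_t+\rho\hat x_t\in\mathcal W$ for $|\rho|\le1$. Take $c^\pm=\nu_t^\pm$ and $p=\phi_S$ in (7). For $X\in\mathcal V$ the left side is nonpositive, so $(\bar\nu_t,\hat\nu_t\phi_S^\top)$ is normal to $\mathcal V$ at $X_t^S$.

*The first term.* The function $\rho\mapsto G(\bar x_t+\rho\hat x_t)+G(\bar x_t-\rho\hat x_t)$ is even and convex. Hence $\tilde G(X_t^S)=\frac12\sum_\pm G(x_t^\pm)$. For $t\in I$, the subgradient inequalities for $a_t^\pm$ and (7) give

$$\tilde G(X)\ge\frac12\sum_\pm G(u\pm U\phi_S)\ge\tilde G(X_t^S)+\big\langle(\bar a_t,\hat a_t\phi_S^\top),X-X_t^S\big\rangle .$$

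*The second term.* Let $\tilde f(X)=\frac12\sum_\pm f^\pm(u\pm Uv)$. By item 3, $\tilde f(X_t^S)$ is within $\delta R$ of $\frac12\sum_\pm f^\pm(x_t^\pm)$. The subgradient inequalities for $b_t^\pm$ and (7) with $p=v$ give

$$\tilde f(X)\ge\tilde f(X_t^S)+\big\langle(\bar b_t,\hat b_tv^\top),X-X_t^S\big\rangle-2\delta R .$$

*The third term.* Let $z\in S$ and $U_t=\hat x_t\phi_S^\top$. Items 3 and 4 give $\pi_z(U_t)\le\delta\|\hat x_t\|\le\delta R$ and $|\langle\hat b_t\theta_{z,S}^\top,U_t\rangle|\le\delta R$. Since $\|\hat b_t\|\le1$,

$$\pi_z(U)\ge\langle\hat b_t\theta_{z,S}^\top,U\rangle\ge\pi_z(U_t)+\langle\hat b_t\theta_{z,S}^\top,U-U_t\rangle-2\delta R .$$

Adding the three inequalities with weights $\frac{m-1}m$, $\frac1m$ and $1$ shows that (4) is a $3\delta R$-subgradient.

*The output.* Only $\pi_z$ depends on $z$. At $X=X^S_{N+1}$ it is at most $\delta\beta/2$ for $z\in S$. For $z\notin S$ it is at least $\|\hat x_{N+1}\|\langle\xi_S,\phi_S\rangle\ge\beta$. Therefore

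$$\mathcal L(X)-\mathcal L_S(X)\ge\left(1-\frac mn-\frac\delta2\right)\beta\ge0.7\beta .$$

At $X^\circ$ all penalties vanish. By convexity, $\tilde G(X^\circ)=G(\bar x_{N+1})\le\tilde G(X)$. Also $|\tilde f(X)-\tilde f(X^\circ)|\le(1+\delta)\beta/2$. Hence

$$\mathcal L(X)-\mathcal L(X^\circ)\ge\left(1-\frac mn-\frac{1+\delta}{2m}\right)\beta\ge0.7\beta .$$

If $A$ is proper, then $\bar x_{N+1}\in\mathcal W$, and so $X^\circ\in\mathcal V$. ∎

### 5.3 Proof of Lemma 10

For $t\in I$ and $z\in S$, consider the affine function

$$\Lambda^S_{t,z}(X,y)=\ell(X_t^S,z)+H(y_t^S,z)+\langle\Gamma^S_{t,z},X-X_t^S\rangle+\langle q^S_{t,z},y-y_t^S\rangle .$$

Define

$$\ell'((X,y),z)=\max\Big\{\ell(X,z)+H(y,z)-\varepsilon,\ \max_{t\in I,\,S\ni z}\Lambda^S_{t,z}(X,y)\Big\}.$$

This function is convex, with Lipschitz constant at most $\sqrt{7^2+3^2}<8$. Each affine piece is at most $\ell+H+\varepsilon$, which gives the approximation claim.

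Fix $t'\in I$ and $z\in S'$, and consider the point $(X_{t'}^{S'},y_{t'}^{S'})$. There $\Lambda^{S'}_{t',z}$ equals $\ell+H$, and the first entry of the maximum is smaller. Any other piece $\Lambda^S_{t,z}$ is at most $\ell+H+\varepsilon$ minus the corresponding margin, and the $\varepsilon$ is absent if $X_t^S=X_{t'}^{S'}$. So that piece is strictly smaller. The one exception is an explicit step $t=t'=1$, where blindness makes the two pieces identical.

It follows that $\ell'(\cdot,z)$ is affine near this point, with gradient $(\Gamma^{S'}_{t',z},q^{S'}_{t',z})$. The plan and the tag therefore form a run together.

Any other run agrees with this one, by induction on the steps. At an explicit step the empirical risk is differentiable. At any other step, $w_t$ and $g_t+\nu_t$ are determined by the past. Finally, a zero normal remains normal when the domain is enlarged. ∎

## A Finite description of pairs, and proof of Corollary 4

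We follow the interpolation approach of [10, 19]. Regard the vectors $a_t^i,b_t^i$ ($t\in I$) and $\nu_t^i$ ($t\in J$), and the numbers $G_t^i,f_t^i$ ($t\in I$), as unknowns, where $i\in\{+,-\}$. Define $x_t^i$ by (1). The subgradients, normals and function values of any pair satisfy, for all $i,j\in\{+,-\}$,

$$\begin{aligned}
&\|a_t^i\|^2\le1,\qquad G_s^j\ge G_t^i+\langle a_t^i,x_s^j-x_t^i\rangle&&(s,t\in I),\\
&\|b_t^i\|^2\le1,\qquad f_s^i\ge f_t^i+\langle b_t^i,x_s^i-x_t^i\rangle&&(s,t\in I),\\
&\|x_t^i\|^2\le1,\qquad \langle\nu_t^i,x_s^j-x_t^i\rangle\le0&&(s,t\in J).
\end{aligned}\tag{8}$$

Conversely, every solution of (8) comes from a pair. Take $G$ and $f^\pm$ to be the maxima of the corresponding affine functions. Take $\mathcal W$ to be the convex hull of $\{x_t^\pm:t\in J\}$, or the unit ball if $J$ is empty.

There are at most $6N$ unknown vectors. So any pair can be realized in dimension at most $6N$, with the same inner products. The constraints (8) and the objective $\|x^+_{N+1}-x^-_{N+1}\|^2$ are linear in the Gram matrix of these vectors and in the function values. Thus $\mathrm{Stab}_m(A)^2$ is the value of a semidefinite program of the stated size, and Corollary 4 follows from Theorem 1. ∎

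## B Proof of Theorem 2(b)

Here $J=\emptyset$, so the domain plays no role and only the gap has to be bounded. Apply Lemmas 8 and 9 with $\delta=\eta/(mK)\le1/100$.

*Making the plan blind.* Delete the last term of (4) at $t=1$. Since $\hat a_1=0$, what remains does not depend on $S$. It is still a $3\delta R$-subgradient at the origin, because $0\in\partial\pi_z(0)$.

Keep the other vectors $\Gamma^S_{t,z}$ and recompute the points from (1). The point $X_t^S$ moves by $\frac{h_{t,1}}m(0,\hat b_1(\phi_S-v)^\top)$, whose norm is at most $4\kappa\eta/m$. Moving a point by a distance $r$ increases the subgradient error by at most $14r$. We therefore have a blind $\varepsilon$-plan with

$$\varepsilon=60\kappa\eta/m .$$

Its output has gap at least $0.7\beta-56\kappa\eta/m$, and its second point $X_2^S$ does not depend on $S$.

*A tag with large margins.* Let $\alpha=1/(10\kappa)$ and fix a unit vector $\phi_0\in\mathbb R^k$. In $\mathbb R^{N\times k}$, set $Q_0^S=0$, $Q_1^S=e_1\phi_0^\top$, and $Q_t^S=e_t\phi_S^\top$ for $2\le t\le N$. Define

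$$q_t^S=-Q_t^S+\alpha Q_{t-1}^S,\qquad y_j^S=-\sum_{t<j}h_{j,t}q_t^S=\sum_{1\le s<j}c_{j,s}Q_s^S .$$

Here $c_{j,s}=h_{j,s}-\alpha h_{j,s+1}\in[0.9h_{j,s},h_{j,s}]$ for $s<j$, and we put $c_{j,s}=0$ for $s\ge j$.

For $t,j\le N$, let $B=\langle q_t^S,y_t^S-y_j^{S'}\rangle$. If $t=1<j$, then $B=c_{j,1}\ge0.9\eta$. For $t\ge2$, put $\rho_s=\langle Q_s^S,Q_s^{S'}\rangle$, which lies in $[\frac15,1]$ for $s\ge1$. Then

$$B=\alpha h_{t,t-1}+\rho_tc_{j,t}-\alpha\rho_{t-1}c_{j,t-1}.$$

- If $j<t$, the last two terms vanish, so $B\ge\alpha\eta$.
- If $j>t$, they sum to at least $(0.18-\alpha\kappa)h_{j,t}\ge0$, so again $B\ge\alpha\eta$.
- If $j=t\ge3$ and $S\ne S'$, then $B=\alpha(1-\rho_{t-1})h_{t,t-1}\ge\alpha\eta/5$.

In the remaining cases we have $j=t$, with $t\le2$ or $S=S'$, and then $B=0$.

It follows that $H_2(y)=\max_{t\le N,\,S}\langle q_t^S,y-y_t^S\rangle$ vanishes at each $y_t^S$ with $t\le N$, and has subgradient $q_t^S$ there. It is $1.01$-Lipschitz and does not depend on $z$, and $q_1^S$ does not depend on $S$. This gives a tag whose margins are the numbers $B$. Except when $t=j=2$, they are at least $\eta/(50\kappa)$. This exceeds $\varepsilon$, because $m\ge4000\kappa^2$.

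*Conclusion.* Take the direct sum of this tag and the quadratic tag. Margins add, so the margins with $t=j=2$ become positive. That suffices for Lemma 10, since $X_2^S=X_2^{S'}$. Using $\beta\ge\eta$, every run has gap at least

$$0.7\beta-\frac{56\kappa\eta}m-2\varepsilon-\frac\beta{200}\ge\left(0.7-\frac{176}{4000}-\frac1{200}\right)\beta\ge0.64\beta .$$

Normalize with $C=8$. The dimension is polynomial because $\kappa\eta\ge h_{2,1}=\sigma_2\ge1/K$ and $\kappa\le\sqrt m$. ∎

## C Proofs of Corollaries 3 and 5

**The standard momentum methods.** Both satisfy $h_{t,s}\ge\eta$ for $s<t$, and $h_{t,s}=\eta+\gamma_sh_{t,s+1}$ for $s+1<t$.

For heavy ball, $\gamma_s=\gamma$ and $h_{t,s}=\eta\frac{1-\gamma^{t-s}}{1-\gamma}$. Consecutive ratios lie in $[1,2]$, and $h_{t,1}\le\eta/(1-\gamma)$.

For Nesterov's method, $\gamma_s=\frac{s-1}{s+2}$. Then $h_{t,1}=\eta$ and $h_{t,2}\le\eta\sum_{j\ge2}\frac6{(j-1)j(j+1)}=\frac32\eta$. For $s\ge2$, the ratios $h_{t,s}/h_{t,s+1}$ lie in $[\frac14,2]$.

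In both methods $\sigma_{t+1}\ge\sigma_t+\eta$ for $t<N$, which gives regularity.

**Proof of Corollary 3.** The bound $\mathrm{Gen}^{\mathcal O}_m\le\mathrm{Stab}^{\mathcal O}_m$ is proved as in Theorem 1.

The constructions in Theorem 2 work for every $n\ge25m$. In each of them, $f(0,z)$ varies with $z$ by at most $2\varepsilon$. The gap is therefore bounded below, uniformly in $n$, on samples with repetitions. Letting $n\to\infty$ gives $\mathrm{Gen}_m^{\mathcal O}\ge\beta/100$ in each of the three cases.

If the first step is not explicit, case (a) applies to every pair. For a momentum method, every pair generated by a single oracle has $a_1^+=a_1^-$. To apply case (b), it remains to show that some such pair has separation at least $\eta$.

Take $G(x,y)=|y|$ and $f^\pm(x,y)=\mp x$. On the line $y=0$, let the oracle for $G$ return $(0,\pm1)$ at $x=\pm\sigma_N/m$, and zero elsewhere. The numbers $\sigma_t$ are distinct and nonnegative, and $\sigma_N>0$. So the two runs reach these points exactly at step $N$. Their outputs differ by at least $2\frac{m-1}mh_{N+1,N}\ge\eta$.

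For the last claim, case (c) gives the lower bound. For the upper bound, represent pairs for $A^\tau$ by solutions of (8) in dimension $6N+6$, normalized by $G(0)=f^\pm(0)=0$. These solutions are uniformly bounded for $\tau\le1$. Any limit as $\tau\to0$, with the first step removed, solves (8) for $A$. Hence $\limsup_{\tau\to0}\mathrm{Stab}_m(A^\tau)\le\mathrm{Stab}_m(A)$. ∎

**Proof of Corollary 5.** We use two pairs on the unit ball, similar to the instability examples of [4]. Both have zero normals and equal first subgradients. Here $t$ counts GD iterations.

First, let $c=\min\{1,m/(\eta T)\}$, $G=0$, $f^+(x)=-cx$ and $f^-(x)=\max\{-cx,0\}$, with $b_1^\pm=-c$. The iterates of the two runs are $c\eta t/m$ and $c\eta/m$. Their averages differ by

$$\frac{c\eta(T-1)}{2m}\ge\frac14\min\left\{\frac{\eta T}m,1\right\}.$$

Second, let $c=\min\{1,1/(\eta\sqrt T)\}$, and let every loss equal $c\max\{0,-w(1),\dots,-w(T)\}$. One run stays at the origin. The other uses the subgradient $0$ at iteration $1$ and $-ce_t$ at each iteration $t\ge2$. The separation is

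$$\frac{c\eta}T\Big(\sum_{j<T}j^2\Big)^{1/2}\ge c\eta\sqrt{T/8}\ge\frac14\min\{\eta\sqrt T,1\}.$$

One of the two pairs has $\beta\ge\frac18\min\{\eta\sqrt T+\eta T/m,1\}$, and Theorem 2(a) applies.

For regularized ERM, take $G=0$ and $f^\pm(x)=\mp\min\{1,\lambda m\}\,x$. The normals vanish and $\beta=2\min\{1/(\lambda m),1\}$, so Theorem 2(a) applies again. ∎
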